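# Incremental Clustering with Extra Clusters: The Sharp Trade-off

Claude

*Autonomous unpublished manuscript*

**Abstract.** Charikar, Chekuri, Feder, and Motwani showed that $k$ clusters of a growing metric point set can be maintained, by merges alone, within a factor 8 of the optimal radius or diameter. We determine how this factor falls when the algorithm may keep $\mu k$ clusters. With $2k$ clusters, a polynomial-time algorithm has ratio 4, or 2.886 with randomization. As $\mu$ grows, the best deterministic ratio is $2+(2\ln\Lambda+o(1))/\mu$ and the best randomized ratio is $2+(\ln\Lambda+o(1))/\mu$, where $\Lambda=2$ for the radius and $\Lambda=3/2$ for the diameter. The lower bounds allow unlimited time and memory. With exactly $k$ clusters, we lower the ratio 8 to $8-4/(k+1)$ and raise the randomized lower bound for the diameter from 2 to 3.591.

**Key words.** incremental clustering, minimum diameter clustering, $k$-center, resource augmentation, performance guarantee

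**AMS subject classifications.** 68Q25, 68W27, 68W40

## 1. Introduction

Points of a metric space arrive one at a time and must be kept in a few small clusters. Two points that once share a cluster may never be separated. Charikar, Chekuri, Feder, and Motwani [3] introduced this problem for document collections, where breaking up a cluster means rebuilding its index. Their Doubling Algorithm has ratio 8, or $2e$ with randomization, for both radius and diameter. Their exponential-time Clique Algorithm has ratios 6 and 4.33 for the diameter. We ask how much of this loss remains when the algorithm has more clusters than the solution it is compared with.

**The Model.** The algorithm knows two integers $k\le K$. Distinct points arrive, each with its distances to the earlier ones. A new point starts as a singleton, and the algorithm then merges clusters so that at most $K$ remain. The radius of a cluster is measured from a center inside it.

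Let $D^*$ and $R^*$ be the least possible maximum diameter and maximum radius of a partition of the input into $k$ clusters. Then $D^*\le 2R^*$. An algorithm has *ratio* $c$ if, on every input, its maximum diameter is at most $cD^*$, or respectively its maximum radius is at most $cR^*$. For a randomized algorithm we take the expectation on each fixed input. The case $K=k$ is the problem of [3].

The model of [3] permits only one merge per arrival. To meet this condition, our algorithms can place their merges of existing clusters in a queue, and perform the oldest one whenever a new singleton brings the count to $K+1$. Each resulting cluster is contained in a past or present cluster of the original run with the same center, so all bounds are preserved.

**Previous Work.** McCutchen and Khuller [9] and Guha [7] obtained ratio $2+\epsilon$ for streaming $k$-center by running $O(\epsilon^{-1}\log\epsilon^{-1})$ staggered instances. The output switches between instances, so it does not evolve by merges. Forster and Skarlatos [5] obtained ratio 6 with one change of center per insertion, in a model where points can be reassigned. Ackerman and Dasgupta [1] showed that extra clusters help incremental algorithms detect well-separated clusterings.

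For the diameter with $K=k$, the lower bounds in [3] are $1+\sqrt2$ (deterministic) and 2 (randomized). Arutyunova and Röglin [2] constructed, for each $\epsilon>0$, a finite metric space in which every hierarchical clustering has a level whose diameter is at least $3+2\sqrt2-\epsilon$ times the optimum. Take $k$ to be the size of this space, present the space, and then add remote points one by one. An incremental algorithm must produce a hierarchy, so their result already gives the deterministic lower bound $3+2\sqrt2\approx5.828$.

**Overview of Results.** Put $\Lambda=2$ for the radius and $\Lambda=3/2$ for the diameter. Let $c_{\rm det}(\mu)$ and $c_{\rm rand}(\mu)$ be the suprema over $k$ of the best ratios attainable with $K=\lfloor\mu k\rfloor$. Our main result (Corollary 4.8) is that, as $\mu\to\infty$,

$$c_{\rm det}(\mu)=2+\frac{2\ln\Lambda+o(1)}{\mu},\qquad c_{\rm rand}(\mu)=2+\frac{\ln\Lambda+o(1)}{\mu}.$$

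Section 2 gives a small improvement of the ratio 8 for every $K\ge k$. Section 3 presents the Archive Algorithm, which supplies the upper bounds for $K\ge2k$. Section 4 proves the matching lower bounds, and the randomized lower bound for $K=k$.

| Clusters | Measure | Algorithm | Upper bound | Lower bound |
|---|---|---|---|---|
| $k$ | both | Ranked Doubling | $8-4/(k+1)$ | |
| $k$ | diameter | Clique [3] | $6,\ 4.33^*$ | $5.828$ (from [2]), $3.591^*$ |
| $2k$ | both | Archive | $4,\ 2.886^*$ | |
| $3k$ | diameter | Clique Archive | $3,\ 2.467^*$ | |
| $4k$ | both | Archive | $2.829,\ 2.391^*$ | |
| $\mu k$ | radius | Archive | formulas above | matching |
| $\mu k$ | diameter | Clique Archive | formulas above | matching |

FIG. 1.1. *The bounds. Starred entries are randomized. The two clique algorithms take exponential time.*

We do not settle the diameter problem for $K=k$. The gaps $[5.828,6]$ and $[3.591,4.33]$ remain open, as do the exact ratios for small $\mu>1$.

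## 2. The Ranked Doubling Algorithm

The Doubling Algorithm of [3] merges clusters in an arbitrary order. We merge so that a cluster can become large only if two clusters were large before.

Let $h\ge1$ be the least integer with $\lfloor (K+1)/2^h\rfloor\le K-k+1$. Each cluster has a center and a *rank* in $\{0,\dots,h\}$, and may be *parked*. The algorithm keeps a threshold $d$ and three invariants:

1. a cluster of rank $j$ has radius at most $(2-2^{-j})d$;
2. at most $(K+1)/2^j$ clusters have rank $j$ or more;
3. at most $K-k$ clusters are parked, and the other centers are pairwise more than $d$ apart.

The first $K+1$ points become unparked singletons of rank 0, and $d$ is half their minimum distance. Each later point joins an unparked cluster whose center is within $d$, if one exists. Otherwise it opens an unparked cluster of rank 0.

While there are $K+1$ clusters, the algorithm runs a *merging stage*. It doubles $d$, unparks all clusters, and scans them in order of nonincreasing rank. A cluster becomes a *leader* if no earlier leader has its center within $d$ of the cluster's center. Otherwise it is parked if its rank is $h$, and merged into such a leader if its rank is smaller. After the scan, a cluster that absorbed nothing gets rank 0. Every other cluster gets one more than the largest rank it absorbed.

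LEMMA 2.1. *The invariants always hold.*

*Proof.* Insertions clearly preserve them. After $d$ is doubled, a cluster of old rank $j$ has radius at most $(1-2^{-j-1})d$. If it is absorbed, its points lie within $(2-2^{-j-1})d$ of their new center. This gives the first invariant. A cluster of new rank at least $j+1$ contains two clusters of old rank at least $j$, which gives the second. The first cluster scanned is a leader, so at most $\lfloor(K+1)/2^h\rfloor-1\le K-k$ clusters are parked. The leaders are separated by construction. □

THEOREM 2.2. *For both measures, the Ranked Doubling Algorithm has ratio at most $8-2(K-k+2)/(K+1)$.*

*Proof.* Before a merging stage, at least $k+1$ centers are pairwise more than $d$ apart, so $d<D^*$. Hence the loop terminates and $d<2D^*$ always. All radii are therefore at most $(4-2^{1-h})D^*$, and the ratio is at most $8-2^{2-h}$. Minimality of $h$ gives $(K+1)/2^{h-1}\ge K-k+2$. □

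## 3. The Archive Algorithm

As in [7, 9], we use thresholds that grow slowly. Merging at every threshold would add to the radii too often. The algorithm therefore collects the clusters of several consecutive thresholds, plans one merge for all of them, and carries it out only when the optimum has grown enough to pay for it.

Fix $\beta>1$ and positive integers $s,p,q$ with $\beta^{pq}\ge2$. The first $k$ points remain singletons and form *archive* 0. When the next point arrives, let $x$ be the minimum distance among these $k+1$ points, and put $d_i=x\beta^{i-u}$. The deterministic algorithm takes $u=0$. The randomized one draws $u$ uniformly from $[0,1)$, which is the random offset used in [3].

There is a current *level* $\ell$, initially 1. Level $i$ belongs to *epoch* $\lceil i/q\rceil$, and we write $D_b=d_{bq}$ for the last threshold of epoch $b$. A cluster is either *fresh*, and then belongs to the level at which it was opened, or part of an archive.

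Let $Y_b$ denote the set of centers of archive $b$, with $Y_b=\emptyset$ for $b<0$. Let $Z_b$ consist of $Y_{b-p}$ and the centers opened so far in epoch $b$. A *plan* for $Z_b$ is a partition into at most $k$ groups, each containing a leader within $D_b$ of all its members. An epoch starts with $Z_b=Y_{b-p}$ and the plan of singletons. When it ends, the leaders of its plan define $Y_b$.

The *planner* computes greedily a maximal subset of points at pairwise distances greater than $D_b$. If this subset has at most $k$ points, they are the leaders of a plan. Otherwise the planner fails, and we know that $D^*>D_b$.

Each point $y$ after the first $k$ is processed as follows, where $b$ is the current epoch.

1. If a fresh cluster of level $\ell$ has its center within $d_\ell$ of $y$, add $y$ to it and stop.
2. If level $\ell$ has fewer than $k$ clusters and the planner succeeds on $Z_b\cup\{y\}$, open a fresh cluster centered at $y$, store the new plan, and stop.
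3. Increase $\ell$ by one. If now $\ell=b'q+s$ for some $b'\ge1$, *execute* the plan of epoch $b'$: merge the clusters of each group into that of its leader, forming archive $b'$. Return to step 1.

Plans are executed in order, each after its epoch has ended. Thus the clusters that a plan names exist when it is executed.

LEMMA 3.1. *There are never more than $(s+p+q-1)k$ clusters.*

*Proof.* Creating archive $b$ consumes archive $b-p$, so at most $p$ archives exist. The fresh clusters of level $i$ are gone once $\ell\ge i+q-1+s$, so at most $q+s-1$ levels have fresh clusters. Each archive and each level has at most $k$ clusters. □

LEMMA 3.2. *At all times, $d_{\ell-1}\le D^*$.*

*Proof.* Initially $d_0\le x\le D^*$. Suppose step 3 is reached. Either $y$ and the $k$ centers of level $\ell$ are pairwise more than $d_\ell$ apart, or the planner has shown that $D^*>D_b\ge d_\ell$. □

LEMMA 3.3. *Fresh clusters have radius at most $d_\ell$. Clusters of archive $b\ge1$ have radius at most $2D_b\le2\beta^{-s}d_\ell$.*

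*Proof.* The first claim follows from step 1. By induction, each cluster merged into archive $b$ has radius at most $\max(D_b,2D_{b-p})=D_b$. Its center is within $D_b$ of the leader. Finally, archive $b$ exists only when $\ell\ge bq+s$. □

THEOREM 3.4. *Let $s\ge1$ be an integer and $\beta=2^{1/s}$. With $(s+\lceil2\sqrt s\rceil-1)k$ clusters, the Archive Algorithm has ratio $2\beta$ for both measures. Its randomized version has ratio $2(\beta-1)/\ln\beta$.*

*Proof.* Choose $p,q$ as equal as possible with $p+q=\lceil2\sqrt s\rceil$. Then $pq=\lfloor(p+q)^2/4\rfloor\ge s$, so $\beta^{pq}\ge2$. By Lemmas 3.2 and 3.3, every radius is at most $d_\ell\le\beta D^*$.

Moreover, $d_\ell$ is at most the first threshold exceeding $D^*$. For random $u$, that threshold is $\beta^VD^*$ with $V$ uniform on $(0,1]$. Its expectation is $D^*(\beta-1)/\ln\beta$. □

The algorithm needs to store only the centers. Step 1 takes $O(k)$ distance evaluations and step 2 takes $O(kK)$. Step 3 is reached $O(1+s\log(D^*/x))$ times in the whole run.

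**3.1. Planning with clique partitions.** For the diameter we can do better by using clique partitions, as in the Clique Algorithm of [3]. The *Clique Archive Algorithm* differs only in its planner, which searches exhaustively for a partition into at most $k$ groups of diameter at most $D_b$. Any member of a group can be its leader. Failure again implies $D^*>D_b$, so the three lemmas still hold.

THEOREM 3.5. *Let $s\ge1$ be an integer and $\beta=(3/2)^{1/s}$. With $(s+\lceil2\sqrt{2s}\rceil-1)k$ clusters, the Clique Archive Algorithm has diameter ratio $2\beta$. Its randomized version has ratio $2(\beta-1)/\ln\beta$.*

*Proof.* Take $p+q=\lceil2\sqrt{2s}\rceil$ with $pq\ge2s$, so that $\beta^{pq}\ge9/4$. A cluster of archive $b$ is a union of clusters of radius at most $D_b$ whose centers are pairwise within $D_b$. Its diameter is at most $3D_b\le3\beta^{-s}d_\ell=2d_\ell$. Fresh clusters also have diameter at most $2d_\ell$. Now bound $d_\ell$ as in Theorem 3.4. □

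## 4. Lower Bounds

No assumption on time or memory is made in this section.

**4.1. Extra clusters.** The adversary presents *generations* of points at slowly increasing scales. In each one, the algorithm must form almost $k$ clusters that stay expensive to merge until the scale has grown by a factor of about $\Lambda$. The optimum covers that generation with $o(k)$ clusters as soon as the next one begins.

The basic gadget hides a good clustering from the algorithm. Its use of lists of admissible colors comes from the online coloring lower bound of Halldórsson and Szegedy [8].

DEFINITION 4.1. *A $(w,b,x)$-block has one batch of $b$ points for each two-element set $e\subseteq\{1,\dots,w\}$, in a fixed order. Each point of batch $e$ has an independent uniformly random color from $e$. Points of one batch are at distance $x$. A point is at distance $x$ from the points of a later batch $e'$ if its color lies in $e'$, and at distance $2x$ otherwise.*

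Three properties are immediate.

- (B1) Each color class has diameter at most $x$.
- (B2) The distances revealed up to the end of a batch are independent of that batch's colors.
- (B3) If two points of a batch have different colors, every point of a later batch is at distance $2x$ from one of them.

Fix $\mu\ge1$, positive integers $m,J$, and $\gamma>1$ with $\gamma^J\le3/2$. In the lemmas and proofs below, $o(1)$ refers to $w\to\infty$ with these parameters fixed, uniformly over algorithms. Put

$$B=\binom w2,\qquad n=B^2,\qquad h=\lceil\sqrt w\rceil B,\qquad N=n^{hJ}.$$

Call the $N$ elements of the grid $\{1,\dots,n\}^{hJ}$ *rows*. Let $H$ be the bipartite incidence graph of the rows and the axis-parallel *lines* of the grid. Two lines meet at most once and no three form a triangle, so $H$ has no cycle of length at most 6.

A *generation of scale $t$* has one point for each edge of $H$, so each point lies on one row and one line. Divide the axis directions into $J$ *stages* of $h$ directions each. The $n$ points of each line of stage $j$ form an independent $(w,B,t\gamma^j)$-block. Two points on different lines are at distance

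- $t$, if they share a row;
- $2t$, if they are disjoint edges joined by an edge of $H$;
- $3t$, otherwise.

Stages are presented in order. A stage takes $B$ *rounds*, and round $r$ presents the $r$th batch of each of its lines.

LEMMA 4.2. *These distances form a metric. A set has diameter at least $3t$ if it contains*

(a) *two points from each of two rows, or two points from each of two lines; or*

(b) *three points, no two of which share a row or a line.*

*Proof.* Start with distance in the line graph of $H$, truncated at 3 and multiplied by $t$. We have only raised the distances within each line, to values in $[x,2x]$ with $t<x\le3t/2$. A third point on that line has total distance at least $2x$ to a raised pair. A third point off the line has total distance at least $3t\ge2x$. So the triangle inequality holds.

In (a), the two rows or lines have at most one common neighbor in $H$. Choose from each pair an edge that avoids this neighbor. The chosen edges are disjoint and no edge joins them, so their distance is $3t$. In (b), if each two of the three edges were joined by an edge, six vertices would span six edges and hence a cycle. □

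Put

$$w'=\lceil N/w\rceil,\qquad k=N+w'+mJwhN/n=(1+o(1))N,\qquad K=\lfloor\mu k\rfloor.$$

For $i\le m$ and $g_1,\dots,g_i\in\{1,\dots,J\}$, define a random input $I(g_1,\dots,g_i)$ as follows. Set $t_1=1$ and $t_{a+1}=t_a\gamma^{g_a}$. For $a=1,\dots,i$, present the first $g_a$ stages of a new generation of scale $t_a$. Then present a $(w',N^2,t_i)$-block, called the *cap*. The generations and the cap are at mutual distance $10\gamma^{mJ}$.

The *reference clusters* are the rows of generation $i$, the color classes of all blocks of earlier generations, and the color classes of the cap. Each has diameter at most $t_i$. A stage has $hN/n$ lines, so there are at most $k$ reference clusters. Thus $D^*\le t_i$.

For the radius measure, the input ends with one *hub* for each nonempty reference cluster. Join the hub to the cluster's members by edges of length $t_i/2$ and take shortest paths. No earlier distance changes, and $R^*\le t_i/2$.

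Let $\rho$ be the algorithm's final maximum diameter divided by $t_i$, or respectively its final maximum radius divided by $t_i/2$. In both cases, every cluster ever formed has diameter at most $\rho t_i$. An algorithm of ratio $c$ has $\mathbf E\rho\le c$, and has $\rho\le c$ always if it is deterministic.

LEMMA 4.3. *With probability $1-o(1)$, we have $\rho\ge2$.*

*Proof.* For large $w$, the cap has more than $K$ batches. At the end of each of the first $K+1$, some cluster contains at least $N^2/K$ points of that batch. By (B2), these points all have the same color with probability at most $2^{1-N^2/K}$. So with probability $1-o(1)$, each of these $K+1$ sets has two colors. Two of the sets end in the same cluster, and (B3) applies. □

A row is *paired* once two of its points share a cluster. A generation is *settled* once all but at most $N/w^{1/4}$ of its rows are paired. Both properties are permanent.

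LEMMA 4.4. *Fix $j\le g_i$. On $I(g_1,\dots,g_i)$, with probability $1-o(1)$, either $\rho\ge2\gamma^j$ or generation $i$ is settled at the end of its stage $j$.*

*Proof.* Write $t=t_i$ and $x=t\gamma^j$. Let $\mathcal E$ be the event $\rho<2\gamma^j$. On $\mathcal E$, all diameters are below $2x\le3t$. Let $U$ be the set of rows unpaired at the end of the stage. We bound the number $h|U|$ of their points in this stage.

A *part* is a nonempty intersection of a batch of this stage with a cluster, taken at the end of that batch's round. There are three kinds.

*Singleton parts.* Fix a round and a cluster at the end of it. The singleton parts of this round in this cluster lie on different lines. Those on rows of $U$ also lie on different rows. On $\mathcal E$, Lemma 4.2(b) allows at most two of the latter. This accounts for at most $2KB$ points.

*Larger parts with one color.* Let $Y$ count the points in those parts of this kind whose cluster has diameter below $3t$ at the end of the round. On $\mathcal E$ this includes every part of this kind. By Lemma 4.2(a), such a cluster has at most one nonsingleton part from that round. By (B2), these parts are determined independently of their colors. A part of size $a$ therefore contributes $a2^{1-a}\le1$ to $Y$ in expectation. Hence $\mathbf EY\le KB$.

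*Parts with two colors.* On $\mathcal E$, all such parts in one cluster at the end of the stage lie on one line, by Lemma 4.2(a). By (B3), they lie in one batch. This accounts for at most $KB$ points.

Consequently $\mathbf E[\,|U|\mathbf 1_{\mathcal E}]\le4KB/h=O(N/\sqrt w)$. Markov's inequality completes the proof. □

Put $\psi(t)=3/t$ for the diameter and $\psi(t)=1+2/t$ for the radius. In both cases $\psi$ is strictly decreasing and $\psi(\Lambda)=2$.

LEMMA 4.5. *Let $w$ be large and $t_m\le\Lambda$. If more than $\mu$ generations of $I(g_1,\dots,g_m)$ become settled, then $\rho\ge\psi(t_m)$.*

*Proof.* At least $(\lfloor\mu\rfloor+1)(1-o(1))N>K$ rows are paired. Some final cluster therefore contains pairs from two rows. If the rows belong to different generations, then $\rho\ge10$. Otherwise their generation has some scale $t\ge1$, and the diameter is at least 3 by Lemma 4.2(a).

For the radius, consider the center of this cluster. A point that is not a hub and lies at distance less than $2t$ from both members of a pair must be on their row, since a line and a row share at most one point. Such a center thus gives radius at least $2t\ge1+t_m/2$. If the center is a hub, its reference cluster misses one of the four points. That point is at distance at least $1+t_m/2$ from the hub. □

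THEOREM 4.6. *Let $\mu\ge1$ and $m=\lfloor\mu\rfloor+1$. For infinitely many $k$, every deterministic algorithm with $\lfloor\mu k\rfloor$ clusters has ratio at least $2(3/2)^{1/m}$ for the diameter and at least $2\cdot2^{1/(m+1)}$ for the radius.*

*Proof.* Take $J=1$. For the diameter let $\gamma=(3/2)^{1/m}$, so that $\psi(\gamma^{m-1})=2\gamma$. For the radius let $\gamma=2^{1/(m+1)}$, so that $\psi(\gamma^{m-1})=1+\gamma^2\ge2\gamma$.

Suppose the ratio is below $2\gamma$. The inputs with $i$ and with $m$ generations agree until generation $i$ ends. Applying Lemma 4.4 for each $i$ shows that all $m$ generations become settled with probability $1-o(1)$. Lemma 4.5 then gives an input with $\rho\ge2\gamma$, a contradiction. □

Against a randomized algorithm, the adversary also hides the length of each generation.

THEOREM 4.7. *For both measures, $\liminf_{\mu\to\infty}\mu\,(c_{\rm rand}(\mu)-2)\ge\ln\Lambda$.*

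*Proof.* Fix $\delta\in(0,1/10)$. Take $\mu$ large in terms of $\delta$, and then take $w$ large. Set

$$J=\lceil1/\delta\rceil,\qquad m=\Big\lceil\frac{\mu}{1/2-2\delta}\Big\rceil,\qquad \epsilon=\frac{(1-3\delta)\ln\Lambda}{m},\qquad\gamma=e^{2\epsilon/J}.$$

Suppose an algorithm has ratio $c\le2e^\epsilon$.

Fix $g_1,\dots,g_{i-1}$ and run it on $I(g_1,\dots,g_{i-1},J)$. Let $M\in\{0,\dots,J\}$ be the number of stages of generation $i$ at whose end that generation is unsettled. These are its first $M$ stages. Lemmas 4.3 and 4.4 give $\rho\ge2\gamma^M$ with probability $1-o(1)$. Hence $\mathbf E\gamma^M\le e^\epsilon+o(1)$, and Jensen's inequality gives $\mathbf EM\le J/2+o(1)$.

Now choose $g_1,\dots,g_m$ independently and uniformly, and run the algorithm on $I(g_1,\dots,g_m)$. Through stage $g_i$ of generation $i$, this run agrees with the one above. So that generation ends unsettled with probability $\mathbf EM/J\le1/2+o(1)$. By Markov's inequality, the probability that at least $(1/2+2\delta)m$ generations end unsettled is at most

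$$\frac{1+o(1)}{1+4\delta}\le1-2\delta.$$

Thus more than $\mu$ generations are settled with probability at least $2\delta$.

Next, $\ln t_m\le\epsilon\sum_{i=1}^m2g_i/J$. The summands are independent, lie in $[0,2]$, and have mean at most $1+\delta$. For large $m$, Chebyshev's inequality gives, with probability at least $1-\delta$,

$$\ln t_m\le(1+2\delta)\epsilon m\le(1-\delta)\ln\Lambda.$$

Let $\kappa=\psi(\Lambda^{1-\delta})-2>0$. By Lemma 4.5, $\rho\ge2+\kappa$ with probability at least $\delta$. Together with Lemma 4.3, this gives $c\ge2+\delta\kappa-o(1)$. Since $\kappa$ does not depend on $\mu$, this contradicts $c\le2e^\epsilon$ when $\mu$ is large.

Therefore $c_{\rm rand}(\mu)\ge2+2\epsilon$ for all large $\mu$. Finally, $2\epsilon\mu\to(1-3\delta)(1-4\delta)\ln\Lambda$, and $\delta$ was arbitrary. □

COROLLARY 4.8. *For both measures, as $\mu\to\infty$,*

$$c_{\rm det}(\mu)=2+\frac{2\ln\Lambda}{\mu}+O(\mu^{-3/2}),\qquad c_{\rm rand}(\mu)=2+\frac{\ln\Lambda}{\mu}+o(\mu^{-1}).$$

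*Proof.* Apply Theorems 3.4 and 3.5 with $s=\lfloor\mu-3\sqrt\mu\rfloor$, and compare with Theorems 4.6 and 4.7. □

**4.2. No extra clusters.** The next construction follows the nested scheme of Arutyunova and Röglin [2], with graphs of large girth in place of their explicit instance. The random stopping time is a familiar device from online bidding; see [4].

THEOREM 4.9. *Let $c_0=\min_{\beta>1}(\beta+1)/\ln\beta\approx3.591$. For every $c<c_0$ there is a $k$ such that no randomized algorithm with $K=k$ has diameter ratio $c$.*

*Proof.* Fix $\eta>0$ and $n\ge1$. Put $a_j=(1+\eta)^j$ and $L=2\sum_{j=1}^na_j$.

*The space.* Let $X_0$ be one point. Given $X_{j-1}$, take a finite connected bipartite graph $\Gamma_j$ with left degrees $|X_{j-1}|$, right degrees $(n+1)|X_{j-1}|$, and no cycle of length at most $8L$. For $j=1$ a star will do. For degrees at least 2, biregular bipartite graphs of arbitrarily large girth exist [6].

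Form $X_j$ by placing a copy of $X_{j-1}$ at each left vertex and identifying its points with the incident edges. The points at a right vertex form a *$j$-group*. The copies of $X_j$ inside $X=X_n$ are called *$j$-copies*. Let $G$ have a node for every point and every group, with an edge of length $a_j/2$ from each point to its $j$-group. Give $X$ the shortest-path metric of $G$.

Consider a trail between points in $G$, of length at most $4L$, whose highest group has level $j$. Its ends lie in different $(j-1)$-copies. Otherwise, contracting these copies would give a closed trail in $\Gamma_j$ with at most $8L$ edges. In particular, $G$ has no cycle of length at most $4L$.

Write $r(W)=\min_{z\in X}\max_{y\in W}\operatorname{dist}(z,y)$. We claim that if $W$ and $W'$ are nonempty subsets of two different $(j-1)$-copies and $\operatorname{diam}(W\cup W')\le L$, then

$$\operatorname{diam}(W\cup W')\ge r(W)+a_j+r(W'),\qquad r(W\cup W')\ge a_j+\min\{r(W),r(W')\}.\tag{4.1}$$

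Let $z$ attain $r(W\cup W')$, and take a shortest-path tree from a point of $W$ to $W\cup W'\cup\{z\}$. Its depth is at most $L$, so by the bound on cycles all its paths are shortest paths. By the observation on trails, paths within $W$ or within $W'$ use only groups of level below $j$. A path from $W$ to $W'$ uses a group of level at least $j$. In the tree, that group separates $W$ from $W'$, and separates $z$ from at least one of them. Crossing it costs at least $a_j$, and its neighbors are points of $X$. This proves (4.1).

*The input.* Let $k=|X|$. Present $X$, and then points at a common distance greater than $L+\operatorname{diam}X$ from each other and from $X$. Let $k_j=k/((n+1)|X_{j-1}|)$ be the number of $j$-groups. *Time $j$* is the moment when $k-k_j$ remote points have arrived. At that time $D^*\le a_j$.

Fix the algorithm's random choices, and let $F_j$ be its maximum diameter at time $j$. If $F_j\le L$, the remote points are singletons and $X$ occupies at most $k_j$ clusters.

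*A chain of merges.* The *witness* of a $j$-copy is a nonempty intersection with a cluster at time $j$ that maximizes $r$. A 0-copy is its own witness. For each $j<n$ with $F_{j+1}\le L$, consider the clusters at time $j+1$ that contain witnesses of $j$-copies. In each, mark one copy whose witness has the largest $r$.

The marked $j$-copies cover at most $k_{j+1}|X_j|=k/(n+1)$ points. Hence some point lies in no marked copy of any level. Let $W_j$ be the witness of its $j$-copy.

Define $0=j_0<j_1<\dots<j_\ell=n$ as follows, and write $b_i=a_{j_i}$. If $F_{j_{i-1}+1}>L$, set $j_i=n$. Otherwise, at time $j_{i-1}+1$, the set $W_{j_{i-1}}$ shares a cluster with the witness of another $j_{i-1}$-copy whose $r$ is at least as large. Let $j_i$ be the least level at which the two lie in one copy. In this second case, (4.1) gives $r(W_{j_i})\ge b_1+\dots+b_i$ by induction. In either case, (4.1) or the choice of $L$ gives

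$$F_j\ge b_i+2(b_1+\dots+b_{i-1})\qquad\text{for all }j>j_{i-1}.\tag{4.2}$$

*Averaging.* Let $T=a_n$. Draw $y\in(1,T]$ from the measure $dy/y$ plus a unit atom at $T$, normalized by $1+\ln T$. Stop the input at the first time $j$ with $a_j\ge y$. Then $D^*\le(1+\eta)y$. For $y\in(b_{i-1},b_i]$, let $f(y)$ be the right side of (4.2). Summing term by term,

$$\int_1^T\frac{f(y)}{y^2}\,dy+\frac{f(T)}T=\sum_{i=1}^{\ell}\Big(\frac{b_i}{b_{i-1}}+1\Big)-1\ge c_0\ln T-1.$$

This holds for every outcome of the algorithm's random choices. So for some stopping time its expected ratio is at least

$$\frac{c_0\ln T-1}{(1+\eta)(1+\ln T)}.$$

This exceeds $c$ when $\eta$ is small and $n$ is large. □
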